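\documentclass[a4paper,10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\eco}{eco}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{Conditionally Evenly Convex Hulls and the Duality Gap\\ of Regular Maps on $L^p$-Modules}
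\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional Penot--Volle representation of Frittelli and Maggis assumes that level sets can be separated from points by dual elements. On the modules $L^p_{\G}(\F)$, $1\le p\le\infty$, over an arbitrary probability space, we drop this assumption and compute the dual value of every regular map in terms of conditional expectations and dominated almost sure limits. This yields a Fatou-type property that is necessary and sufficient for the representation, and a criterion for attainment. The property is tested on sequences of length $\omega_1$. Ordinary sequences suffice for all regular maps if and only if $\F$ is countably generated over $\G$. For maps on $L^0(X)$ given by an integrand, even quasi-convexity in each scenario implies the representation if the Banach space $X$ is separable. If $X$ is nonseparable and weakly compactly generated, this implication holds exactly when no event of positive probability is covered by $\aleph_1$ null sets.
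\end{abstract}

\section{Introduction}

Following Fenchel \cite{Fe}, an intersection of open half spaces is called \emph{evenly convex}, and a function whose lower level sets are of this kind is called \emph{evenly quasi-convex}. These functions form the natural class for the quasi-convex duality of Penot and Volle \cite{PV} and for the complete duality of Cerreia-Vioglio, Maccheroni, Marinacci and Montrucchio \cite{CMMM}. Frittelli and Maggis \cite{FM} carried both notions over to maps $\pi$ whose values are $\G$-measurable random variables. Their main theorem states that a regular and conditionally evenly quasi-convex map on a dual pair $(E,E')$ satisfies
\begin{equation}\label{rep}
\pi(x)=\sup_{x'\in E'}\R(\ip{x}{x'},x'),\qquad
\R(Y,x'):=\inf_{\xi\in E}\{\pi(\xi)\mid \ip{\xi}{x'}\ge Y\}.
\end{equation}
For monotone maps, a converse and the uniqueness of the dual function were obtained in \cite{FMc} on the modules $L^p_{\G}(\F)$. Bielecki, Cialenco, Drapeau and Karliczek \cite{BCDK} proved a complete duality for semicontinuous maps on locally convex modules, and \cite{FMv} treats semicontinuous monotone maps on lattices of random variables.

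\bigskip

These results assume either semicontinuity, which is not necessary for (\ref{rep}), or even quasi-convexity, which postulates the separating functionals that (\ref{rep}) is meant to deliver. They do not identify the right-hand side of (\ref{rep}) when the hypothesis fails. In the static case, Daniilidis and Mart\'{\i}nez-Legaz \cite{DM} characterized evenly convex sets through tangent cones, and evenly quasi-convex functions through sequences, in \emph{separable} Banach spaces. Their theorem does not apply to $L^p$ over a general probability space, nor to the pair $(L^\infty,L^1)$ used for risk measures. The standard obstruction is the positive cone of $\ell^2(\Gamma)$ with $\Gamma$ uncountable, which admits no strictly positive functional (see \cite[Example 4.1]{CMPX}).

\bigskip

We compute the right-hand side of (\ref{rep}) for \emph{every} regular map on $E=L^p_{\G}(\F)$, paired with $L^q_{\G}(\F)$, for $1\le p\le\infty$ and arbitrary sigma algebras $\G\subseteq\F$. No convexity, monotonicity, continuity or separability is assumed. In Section \ref{sets} we define when a sequence of length $\omega_1$ \emph{surrounds} a point, and show that such sequences generate the conditionally evenly convex hull (Theorem \ref{hull}). In Section \ref{maps} we deduce our main result, Theorem \ref{main}:
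\begin{equation}\label{formula}
\sup_{x'\in E'}\R(\ip{x}{x'},x')
=\inf\Big\{\sup_{\alpha<\omega_1}\pi(\xi_\alpha)\ \Big|\ (\xi_\alpha)_{\alpha<\omega_1}\text{ surrounds }x\Big\}.
\end{equation}
Thus (\ref{rep}) is equivalent to a Fatou-type inequality in which no dual element appears, and a similar condition decides whether $\pi(x)$ is attained on the right of (\ref{rep}). To our knowledge this description is new even for trivial $\G$, when $p=\infty$ or $L^p$ is nonseparable. The length $\omega_1$ is optimal: ordinary sequences suffice for all regular maps precisely when $\F$ is countably generated over $\G$ (Theorem \ref{short}). The hypothesis of \cite{FM} is itself necessary for a regular map to satisfy (\ref{rep}) (Proposition \ref{general}), so the class of representable regular maps cannot be enlarged. The gain is an intrinsic description of this class and the exact duality gap outside it.

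\bigskip

In Section \ref{scen} we ask whether the conditional hypothesis may be checked one scenario at a time, for maps $\pi(x)(\omega)=f(\omega,x(\omega))$ on random vectors in a Banach space $X$. The answer is positive for separable $X$, without joint measurability of $f$. For a nonseparable weakly compactly generated $X$ it is positive exactly when no event of positive probability is covered by $\aleph_1$ null sets (Theorem \ref{pointwise}). The proofs are collected in Section \ref{proofs}, and three lemmas on modules are left to the Appendix.

\section{On the Conditionally Evenly Convex hull}\label{sets}

Fix a probability space $(\Omega,\G,\PP)$. We write $L^0$ and $\bar L^0$ for the classes of $\G$-measurable random variables with values in $\mathbb R$ and in $[-\infty,+\infty]$. An \emph{event} is an element of $\G$. Relations between random variables or events hold almost surely. Suprema, infima and unions of arbitrary families of these are essential ones, and so they are realized by countable subfamilies \cite{FS}.

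As in \cite{FM}, a \emph{dual pair} consists of sets $E,E'$, each having a null element and closed under concatenations $\sum_n\one_{A_n}x_n$ along countable partitions $\{A_n\}\subseteq\G$, and of a pairing $\ip{\cdot}{\cdot}:E\times E'\to L^0$. The pairing commutes with concatenation in each argument and vanishes if an argument is null. The set of concatenations of elements of $C\subseteq E$ is denoted by $C^{cc}$, and $C$ satisfies (CSet) if $C=C^{cc}$.

\begin{definition}
A half space is a set $\{\xi\in E\mid\ip{\xi}{x'}<Y\}$ with $x'\in E'$ and $Y\in L^0$. The intersection of all half spaces containing $C$ is denoted by $\eco C$, and $C$ is conditionally evenly convex if $C=\eco C$. We say that $x'$ separates $x$ from $C$ on the event $A$ if $\ip{\xi}{x'}<\ip{x}{x'}$ on $A$ for all $\xi\in C$.
\end{definition}

In \cite{FM} the inequalities are imposed only on the event $D$ where $C$ differs from $E$. This gives the same sets, as one sees by passing to $(\one_Dx',\one_DY+\one_{D^c})$. As in the proofs of \cite{FM}, the same $x'$ may occur with several thresholds.

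We work with two kinds of dual pairs.

\begin{description}
\item[(L)] $\PP$ is defined on a sigma algebra $\F\supseteq\G$, $1\le p\le\infty$, $\frac1p+\frac1q=1$, and
\[
E=L^p_{\G}(\F)=L^0\cdot L^p(\F),\qquad E'=L^q_{\G}(\F),\qquad \ip{u}{z}=\EE[uz|\G].
\]
The $L^0$-norm is $\|u\|_p=\EE[|u|^p|\G]^{1/p}$, or $\|u\|_\infty=\inf\{Y\in L^0\mid Y\ge|u|\}$.
\item[(N)] $E$ is an $L^0$-normed module satisfying (CSet), and $E'=E^*$ consists of the $L^0$-linear maps $\ell:E\to L^0$ with $|\ell(\cdot)|\le\Lambda\|\cdot\|$ for some $\Lambda\in L^0_+$.
\end{description}

For $p<\infty$ one has $L^p_{\G}(\F)^*=L^q_{\G}(\F)$ (see \cite{FKV,Guo}), so that (L) is then a case of (N). In (N), a set $M$ is \emph{dense} in $E_0\subseteq E$ if $\inf_{m\in M}\|u-m\|=0$ for all $u\in E_0$. We call $E$ \emph{conditionally separable} if some countable set is dense in $E$. In (L), sub-sigma algebras of $\F$ are identified modulo null sets. We say that $\HH$ is \emph{countably generated over} $\G$, or briefly \emph{small}, if it is generated by $\G$ and countably many sets of $\F$.

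\begin{notation}
A cone is a subset of $E$ that contains $0$ and is closed under sums and under multiplication by $L^0_+$. The smallest cone containing $B$ is $\cone B$. In (N), $\K(B)$ is the closure of $\cone B$ for the convergence $\|u_n-u\|\to0$ in probability. In (L), $\K(B)$ is the smallest cone $K\supseteq B$ that is Fatou closed:
\[
u_n\in K,\quad u_n\to u\ \text{a.s.},\quad \sup_n|u_n|\in E\quad\Longrightarrow\quad u\in K.
\]
The two definitions agree for $p<\infty$, by Lemma \ref{fatou}.
\end{notation}

\begin{definition}\label{surround}
A sequence $(\xi_n)_{n\ge0}$ in $E$ surrounds $x$ if
\[
x-\xi_0\in\K(\{\xi_n-x\mid n\ge0\}).
\]
In (L), a long sequence, that is, a family $(\xi_\alpha)_{\alpha<\omega_1}$ in $E$ indexed by the countable ordinals, surrounds $x$ if for uncountably many $\alpha$
\begin{equation}\label{drift}
\EE[x-\xi_\alpha|\F_\alpha]\in\K(\{\xi_\beta-x\mid\beta<\alpha\}),
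\qquad\text{where }\F_\alpha:=\G\vee\sigma(\xi_\beta-x:\beta<\alpha).
\end{equation}
\end{definition}

In words, the predictable part of the position $\xi_\alpha-x$ can be offset, in the limit, by nonnegative holdings of the earlier positions.

\begin{example}\label{ex}
(a) Let $x=\Lambda\xi_0+(1-\Lambda)\xi_1$ with $\Lambda\in L^0$ and $0<\Lambda\le1$. Then $x-\xi_0=\frac{1-\Lambda}{\Lambda}(\xi_1-x)$, so $(\xi_0,\xi_1,\xi_1,\dots)$ surrounds $x$.

(b) A surrounding sequence becomes a surrounding long sequence on setting $\xi_\alpha=\xi_0$ for all infinite $\alpha$.

(c) If $(\xi_\alpha-x)_{\alpha<\omega_1}$ is a martingale difference sequence for $(\F_\alpha)$, then $(\xi_\alpha)$ surrounds $x$.
\end{example}

\begin{theorem}\label{hull}
Let $C\subseteq E$ and $x\in E$.
\begin{enumerate}
\item In (L), $x\in\eco C$ if and only if some long sequence in $C^{cc}$ surrounds $x$.
\item In each of the following cases, $x\in\eco C$ if and only if some sequence in $C^{cc}$ surrounds $x$:
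\begin{enumerate}
\item in (L), if $\F$ is countably generated over $\G$;
\item in (N), if $E$ is conditionally separable;
\item in (L), if $\EE[\xi|\HH]\in C$ whenever $\xi\in C$ and $\G\subseteq\HH\subseteq\F$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Case 2(b) is the conditional form of the theorem of \cite{DM}, and is what the transfer principle of Avil\'es and Zapata \cite{AZ} leads one to expect. We include it for use in Section \ref{scen}.

The Bipolar Theorem of \cite{FM} tells when a set containing the origin equals its bipolar. We can now describe the bipolar itself. Put $C^\circ=\{x'\mid\ip{\xi}{x'}<1\ \forall\xi\in C\}$ and $C^{\circ\circ}=\{x\mid\ip{x}{x'}<1\ \forall x'\in C^\circ\}$.

\begin{corollary}\label{bipolar}
In (L), if $0\in C\subseteq E$, then $C^{\circ\circ}$ is the set of points surrounded by long sequences in $C^{cc}$.
\end{corollary}

\section{On the dual value of Regular maps}\label{maps}

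We recall three properties of a map $\pi:E\to\bar L^0$ from \cite{FM}. The second requires $E$ to be a module. In the third, $\pi$ is regular, $T_\pi$ is the largest event on which $\pi(\zeta)<+\infty$ for some $\zeta\in E$, and $0\cdot\infty=0$.

\begin{description}
\item[(REG)] $\pi(\one_Ax+\one_{A^c}y)=\one_A\pi(x)+\one_{A^c}\pi(y)$ for $x,y\in E$ and $A\in\G$.
\item[(QCO)] $\pi(\Lambda x+(1-\Lambda)y)\le\pi(x)\vee\pi(y)$ for $x,y\in E$ and $\Lambda\in L^0$ with $0\le\Lambda\le1$.
\item[(EQC)] $U_Y=\{\xi\mid\pi(\xi)\one_{T_\pi}\le Y\}$ is conditionally evenly convex for all $Y\in L^0$.
\end{description}

A regular map also commutes with countable concatenations. Its \emph{dual value} is
\[
\pi^\sharp(x):=\sup_{x'\in E'}\R(\ip{x}{x'},x')\le\pi(x).
\]
We say that the representation is \emph{attained at} $x$ if $\pi(x)=\R(\ip{x}{x'},x')$ for some $x'\in E'$. The next elementary proposition reduces both notions to the hull. Its third item consists of the theorem of \cite{FM} and its converse; compare \cite[Theorem 15]{FMc} for monotone maps.

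\begin{proposition}\label{general}
Let $(E,E')$ be any dual pair, let $\pi$ be (REG) and let $x\in E$.
\begin{enumerate}
\item $\pi^\sharp(x)=\inf\{\sup_{\xi\in B}\pi(\xi)\mid B\subseteq E,\ x\in\eco B\}$.
\item The representation fails to be attained at $x$ if and only if there are a set $B$ with $x\in\eco B$ and a non-null event on which $\pi(\xi)<\pi(x)$ for all $\xi\in B$.
\item $\pi=\pi^\sharp$ if and only if $\pi$ is (EQC).
\end{enumerate}
\end{proposition}

\begin{definition}
A map $\pi:E\to\bar L^0$ has
\begin{description}
\item[(TF)] the tangential Fatou property if $\pi(x)\le\sup_n\pi(\xi_n)$ whenever a sequence $(\xi_n)$ surrounds $x$;
\item[(LTF)] the long tangential Fatou property if $\pi(x)\le\sup_\alpha\pi(\xi_\alpha)$ whenever a long sequence $(\xi_\alpha)$ surrounds $x$.
\end{description}
\end{definition}

The following is the main result of the paper.

\begin{theorem}\label{main}
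Let $\G\subseteq\F$ be arbitrary, $1\le p\le\infty$, $E=L^p_{\G}(\F)$ and $E'=L^q_{\G}(\F)$. Let $\pi:E\to\bar L^0$ be (REG).
\begin{enumerate}
\item Formula (\ref{formula}) holds for every $x\in E$.
\item The representation (\ref{rep}) holds on $E$ if and only if $\pi$ is (LTF).
\item The representation is attained at $x$ if and only if, for every long sequence $(\xi_\alpha)$ surrounding $x$, there is no non-null event on which $\pi(\xi_\alpha)<\pi(x)$ for all $\alpha$.
\end{enumerate}
\end{theorem}

We next determine when long sequences are needed.

\begin{theorem}\label{short}
\begin{enumerate}
\item Let $\pi$ be (REG). The conclusions of Theorem \ref{main} hold with sequences in place of long sequences, and (TF) in place of (LTF), in each of the following cases:
\begin{enumerate}
\item in (L), if $\F$ is countably generated over $\G$;
\item in (N), if $E$ is conditionally separable;
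\item in (L), if $\pi(\EE[\xi|\HH])\le\pi(\xi)$ whenever $\xi\in E$ and $\G\subseteq\HH\subseteq\F$.
\end{enumerate}
\item In (L), suppose that $\F$ is not countably generated over $\G$. Then there is a monotone increasing map $\pi:E\to L^0$ that is (REG), (QCO) and (TF), but for which (\ref{rep}) fails at $x=0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{onestep}
For a regular map, (TF) implies (QCO). This follows from Example \ref{ex}(a), after replacing $(\Lambda,\xi_0)$ by $(1,\xi_1)$ on $\{\Lambda=0\}$. In (N), and so in (L) with $p<\infty$, a regular map is (TF) if and only if
\[
\pi(x)\le\pi(\xi)\vee\sup_n\pi(\eta_n)\quad\text{whenever }\Lambda_n\in L^0_+\text{ and }\|\Lambda_n(\eta_n-x)+\xi-x\|\to0\text{ in probability}.
\]
Indeed, this is a special case of (TF) which still implies (QCO), and each element of $\cone\{\xi_n-x\mid n\ge0\}$ has the form $\Lambda(\eta-x)$ with $\eta$ a finite $L^0$-convex combination of the $\xi_n$.
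\end{remark}

\section{On scenario-wise Evenly Quasi-Convex maps}\label{scen}

Let $X$ be a real Banach space and let $E=L^0(X)$ be the module of classes of strongly $\G$-measurable maps $\Omega\to X$. With the pointwise norm and $E'=E^*$, we are in setting (N). We say that $f:\Omega\times X\to[-\infty,+\infty]$ is an \emph{integrand} of $\pi:E\to\bar L^0$ if, for each $x\in E$,
\[
\pi(x)(\omega)=f(\omega,x(\omega))\quad\text{for almost all }\omega .
\]
The exceptional set may depend on $x$, and $f$ need not be jointly measurable. A map with an integrand is (REG). We consider one property of $\pi$ and one of the probability space.

\begin{description}
\item[(SEQ)] $\pi$ has an integrand $f$ such that every $f(\omega,\cdot)$ is evenly quasi-convex on $X$.
\item[(COV)] No event of positive probability is contained in the set-theoretic union of $\aleph_1$ null sets.
\end{description}

The space $X$ has Corson's \emph{property (C)} \cite{Co} if a family of closed convex subsets of $X$ has a common point whenever each of its countable subfamilies has one. Weakly compactly generated (WCG) spaces are weakly Lindel\"of \cite{Ta}, and so they have property (C). They include all reflexive spaces, and $L^1(\nu)$ for every probability $\nu$.

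\begin{theorem}\label{pointwise}
\begin{enumerate}
\item Suppose that $X$ is separable, or that $X$ has property (C) and (COV) holds. Then (SEQ) implies (\ref{rep}). If moreover all the sets $\{f(\omega,\cdot)<t\}$, $t\le+\infty$, are evenly convex, the representation is attained at every point.
\item If $X$ is nonseparable and WCG and (COV) fails, then some (SEQ) map violates (\ref{rep}).
\item Let $X$ be separable, let $\G$ be complete and let $\pi$ have a $\G\otimes\mathcal B(X)$-measurable integrand $f$. Then (\ref{rep}) holds on $E$ if and only if $f(\omega,\cdot)$ is evenly quasi-convex for almost every $\omega$.
\end{enumerate}
\end{theorem}

For Lebesgue measure on $[0,1]$, (COV) fails under the continuum hypothesis and holds under Martin's axiom with $2^{\aleph_0}>\aleph_1$ (see \cite{Je}). Hence, for this measure and $X=\ell^2(\omega_1)$, the implication from (SEQ) to (\ref{rep}) is independent of ZFC.

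\section{Proofs}\label{proofs}

\paragraph{General dual pairs.}

\begin{lemma}\label{basic}
In any dual pair, the following are equivalent: (a) $x\in\eco C$; (b) no $x'\in E'$ separates $x$ from $C$ on a non-null event; (c) for every $x'\in E'$ there is $\xi\in C^{cc}$ with $\ip{\xi}{x'}\ge\ip{x}{x'}$. In particular, $\eco C=\eco C^{cc}$.
\end{lemma}

\begin{proof}
If $x'$ separates $x$ from $C$ on a non-null event $A$, the half space given by $\one_Ax'$ and the threshold $\one_A\ip{x}{x'}+\one_{A^c}$ contains $C$ but not $x$. So (a) implies (b). Under (b), the essential union of the events $\{\ip{\xi}{x'}\ge\ip{x}{x'}\}$, $\xi\in C$, is $\Omega$. Countably many of them cover $\Omega$, and concatenation gives (c). Finally, a half space containing $C$ contains $C^{cc}$, so under (c) it contains $x$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{general}]
Put $r(x')=\R(\ip{x}{x'},x')$, and call $\xi$ \emph{feasible} for $x'$ if $\ip{\xi}{x'}\ge\ip{x}{x'}$. The feasible set contains $x$ and satisfies (CSet), and $r(x')$ is the infimum of $\pi$ over a countable part of it. By concatenation and (REG), for $Y\in\bar L^0$ and $A\in\G$,
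\begin{equation}\label{paste}
r(x')<Y\text{ on }A\quad\Longrightarrow\quad\pi(\xi)<Y\text{ on }A\text{ for some }\xi\text{ feasible for }x'.
\end{equation}

1. Let $x\in\eco B$. By Lemma \ref{basic}, each $x'$ has a feasible point in $B^{cc}$, so $\pi^\sharp(x)\le\sup_{B^{cc}}\pi=\sup_B\pi$. For the opposite inequality, set
\[
Y_k=(\pi^\sharp(x)\vee(-k))+1/k,\qquad B_k=\{\xi\mid\pi(\xi)\le Y_k\}.
\]
By (\ref{paste}) with $A=\{Y_k<+\infty\}$, each $x'$ has a feasible point in $B_k$. Thus $x\in\eco B_k$, while $\sup_{B_k}\pi\le Y_k\downarrow\pi^\sharp(x)$.

2. Suppose that $B$ and an event $A$ as in the statement exist. Each $x'$ has a feasible $\xi\in B^{cc}$, and so $r(x')\le\pi(\xi)<\pi(x)$ on $A$.

For the converse, note that $r(x')=r(y')$ on $A$ whenever $\one_Ax'=\one_Ay'$. Indeed, if $\xi$ is feasible for one of them, then $\one_A\xi+\one_{A^c}x$ is feasible for the other. By concatenation, a single $x'$ therefore satisfies $r(x')=\pi(x)$ on the essential union of all the events $\{r(y')=\pi(x)\}$. If the representation is not attained at $x$, the complement $A$ of this union is non-null, and $r(y')<\pi(x)$ on $A$ for all $y'$. By (\ref{paste}) and Lemma \ref{basic}, $x\in\eco\{\xi\mid\pi(\xi)<\pi(x)\text{ on }A\}$.

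3. Let $\pi=\pi^\sharp$ and $x\in\eco U_Y$. Then $U_Y\neq\varnothing$, so $Y\ge0$ outside $T_\pi$. Item 1 gives $\pi(x)\le Y$ on $T_\pi$, and hence $x\in U_Y$.

Conversely, let $\pi$ be (EQC) and choose $\zeta$ with $\pi(\zeta)<+\infty$ on $T_\pi$. As $B_k\ne\varnothing$, the event $G=\{Y_k<+\infty\}$ lies in $T_\pi$. Put $Y=\one_GY_k+\one_{T_\pi\setminus G}\pi(\zeta)^+\in L^0$. For each $x'$ there is a feasible $\xi\in B_k$, and $\one_G\xi+\one_{G^c}\zeta\in U_Y$. By Lemma \ref{basic}, $\one_Gx+\one_{G^c}\zeta\in\eco U_Y=U_Y$. So $\pi(x)\le Y_k$ on $G$, and trivially on $G^c$. Letting $k\to\infty$ gives $\pi(x)\le\pi^\sharp(x)$.
\end{proof}

\paragraph{Construction of surrounding sequences.}

In (L) and (N), write $B^-=\{z\in E'\mid\ip{u}{z}\le0\ \forall u\in B\}$. For $z\in E'$ and $A\in\G$, continuity in (N) and conditional dominated convergence in (L) give
\begin{equation}\label{sign}
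\ip{u}{z}\le0\text{ on }A\text{ for all }u\in B\quad\Longrightarrow\quad\ip{u}{z}\le0\text{ on }A\text{ for all }u\in\K(B).
\end{equation}
In (L) we also use the identity $\ip{\EE[u|\HH]}{z}=\ip{u}{\EE[z|\HH]}$ for $\G\subseteq\HH\subseteq\F$.

The next lemma rests on the classical device of summing a series of supporting functionals, familiar from the separable theory and from proofs of the Kreps--Yan theorem (see \cite{Ro}, where the role of the weak Lindel\"of property is also discussed).

\begin{lemma}\label{annihilate}
In (L) or (N), let $C$ satisfy (CSet) and let $0\in\eco C$. For every countable $S\subseteq C^-$ there is $\xi\in C$ with $\ip{\xi}{z}=0$ for all $z\in S$.
\end{lemma}

\begin{proof}
Write $S=\{z_n\}$ and put $z=\sum_n2^{-n}z_n/(1+\|z_n\|)\in E'$, where $\|z_n\|$ is the $L^0$-norm in $E'$. Lemma \ref{basic} gives $\xi\in C$ with $\ip{\xi}{z}\ge0$. All terms of the series for $\ip{\xi}{z}$ are nonpositive, so they vanish.
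\end{proof}

The main step is a separable reduction relative to $\G$. For $p<\infty$ it is carried out on the cone generated by $C$, and for $p=\infty$ on the polar cone.

\begin{lemma}\label{step}
In (L), let $C$ satisfy (CSet) and let $0\in\eco C$. Let $B_0\subseteq C$ be countable and let $\HH_0$ be small. Then there are a countable set $B$ with $B_0\subseteq B\subseteq C$, a small $\HH\supseteq\HH_0\vee\sigma(B)$, and $\xi\in C$ such that $-\EE[\xi|\HH]\in\K(B)$.
\end{lemma}

\begin{proof}
For a countable algebra $\mathcal A\subseteq\F$, let $M(\mathcal A)$ be the countable set of $\mathcal A$-simple functions with rational values. Suppose that a countable set $\Phi(m)$ of random variables is assigned to each simple function $m$. Choose countable algebras $\mathcal A_0\subseteq\mathcal A_1\subseteq\cdots$ such that $\HH_0\vee\sigma(B_0)\subseteq\G\vee\sigma(\mathcal A_0)$, and such that the elements of $\Phi(m)$ are $\sigma(\mathcal A_{n+1})$-measurable for $m\in M(\mathcal A_n)$. Put
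\[
\mathcal A=\bigcup_n\mathcal A_n,\qquad M=M(\mathcal A),\qquad \HH=\G\vee\sigma(\mathcal A).
\]
Then $\Phi(m)$ consists of $\HH$-measurable variables for every $m\in M$. By Lemma \ref{dense}, $M$ is dense in $L^r_{\G}(\HH)$ for $1\le r<\infty$. We now specify $\Phi$.

\medskip
\noindent\emph{Case $p<\infty$.} Apply Lemma \ref{distance} to $T=\K(C)$, and let $z_m\in C^-$ represent the functional $\ell_m$. By Lemma \ref{fatou}(ii), a minimizing sequence for $d_T(m)$ lies in $\K(C_m)$ for some countable $C_m\subseteq C$. Take $\Phi(m)=C_m\cup\{z_m\}$ and $B=B_0\cup\bigcup_{m\in M}C_m$. The distances $d_T$ and $d_{\K(B)}$ agree on $M$. Both are $1$-Lipschitz, so they agree on $L^p_{\G}(\HH)$.

By Lemma \ref{annihilate} there is $\xi\in C$ with $\ip{\xi}{z_m}=0$ for all $m\in M$. Let $v=-\EE[\xi|\HH]$. Since $z_m$ is $\HH$-measurable, $\ip{v}{z_m}=0$ for all $m\in M$. Lemma \ref{distance}(iii) gives $d_T(v)=0$. Hence $d_{\K(B)}(v)=0$, and $v\in\K(B)$.

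\medskip
\noindent\emph{Case $p=\infty$.} Apply Lemma \ref{distance} to the cone $N=C^-$ in the module $L^1_{\G}(\F)$, whose dual is $E$. Let $t_m\in E$ represent $\ell_m$, and choose $z_{m,n}\in N$ with $\|m-z_{m,n}\|_1\downarrow d_N(m)$. As $t_m$ is nonpositive on $N$, Lemma \ref{fatou}(iii) and (ii) give a countable $C_m\subseteq C$ with $t_m\in\K(C_m)$. Take $\Phi(m)=C_m$ and $B=B_0\cup\bigcup_{m\in M}C_m$. By Lemma \ref{annihilate} there is $\xi\in C$ with $\ip{\xi}{z_{m,n}}=0$ for all $m\in M$ and all $n$.

Let $z\in B^-$ and $w=\EE[z|\HH]$. The elements of $B$ are $\HH$-measurable, so $w\in B^-$. By (\ref{sign}), $\ip{t_m}{w}\le0$ for all $m\in M$, and Lemma \ref{distance}(iii) gives $d_N(w)=0$. Therefore, for every $m\in M$,
\[
|\ip{\xi}{w}|\le\|\xi\|_\infty\inf_n\|w-z_{m,n}\|_1
\le\|\xi\|_\infty\big(\|w-m\|_1+d_N(m)\big)\le2\|\xi\|_\infty\|w-m\|_1 .
\]
By density, $\ip{\EE[\xi|\HH]}{z}=\ip{\xi}{w}=0$. Since $z\in B^-$ was arbitrary, Lemma \ref{fatou}(iii) shows that $-\EE[\xi|\HH]\in\K(B)$.
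\end{proof}

\begin{proof}[Proof of Theorem \ref{hull}]
The invariance in 2(c) passes from $C$ to $C^{cc}$, so by Lemma \ref{basic} we may assume throughout that $C=C^{cc}$. Write $u_\alpha=\xi_\alpha-x$.

\medskip
\noindent\emph{Step 1: surrounded points belong to the hull.} Suppose that $z$ separates $x$ from $C$ on a non-null event $A$. If a sequence in $C$ surrounds $x$, then (\ref{sign}) gives $\ip{-u_0}{z}\le0$ on $A$, a contradiction.

Now let a long sequence in $C$ surround $x$. Every countable set of countable ordinals is bounded in $\omega_1$. Hence $\F_{\omega_1}=\bigcup_\alpha\F_\alpha$ is a sigma algebra, and $\EE[z|\F_{\omega_1}]$ is $\F_\gamma$-measurable for some $\gamma<\omega_1$. Choose $\alpha\ge\gamma$ satisfying (\ref{drift}). Then, by (\ref{sign}),
\[
\ip{u_\alpha}{z}=\ip{u_\alpha}{\EE[z|\F_{\omega_1}]}=\ip{u_\alpha}{\EE[z|\F_\alpha]}=\ip{\EE[u_\alpha|\F_\alpha]}{z}\ge0\quad\text{on }A,
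\]
again a contradiction.

\medskip
\noindent\emph{Step 2: long sequences.} Let $x\in\eco C$ and $D=C-x$, so that $0\in\eco D$. Suppose that $u_\beta\in D$ has been chosen for all $\beta<\gamma$, where $\gamma<\omega_1$. Apply Lemma \ref{step} to $D$ with $B_0=\{u_\beta\mid\beta<\gamma\}$ and $\HH_0=\G$. We obtain $B$, $\HH$ and $u\in D$ with $-\EE[u|\HH]\in\K(B)$. Prolong the sequence by listing $B$, so that $\{u_\beta\mid\beta<\alpha\}=B$ for some countable $\alpha\ge\gamma$, and set $u_\alpha=u$.

We have $\F_\alpha=\G\vee\sigma(B)\subseteq\HH$, and the elements of $\K(B)$ are $\F_\alpha$-measurable by Lemma \ref{fatou}(ii). Thus $\EE[u|\F_\alpha]=\EE[u|\HH]$, and (\ref{drift}) holds at $\alpha$. Repeating this prolongation $\omega_1$ times, and taking unions at limit stages, gives a long sequence in $C$ that surrounds $x$.

\medskip
\noindent\emph{Step 3: sequences.} Let $x$ and $D$ be as in Step 2. It suffices to find $u_0\in D$ and a countable $B\subseteq D$ with $-u_0\in\K(B)$. In case (a), use Lemma \ref{step} with $\HH_0=\F$. In case (c), use it with $\HH_0=\G\vee\sigma(x)$. If $u\in D$ is the element obtained, then $u_0=\EE[u|\HH]=\EE[u+x|\HH]-x$ belongs to $D$.

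In case (b), let $M$ be countable and dense in $E$, and apply Lemma \ref{distance} to $T=\cone D$. Lemma \ref{annihilate} gives $u_0\in D$ with $\ell_m(u_0)=0$ for all $m\in M$, so $d_T(-u_0)=0$. A minimizing sequence for this distance involves only countably many elements of $D$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{bipolar}]
By Theorem \ref{hull} we need only show that $C^{\circ\circ}=\eco C$. The inclusion $\supseteq$ is clear. If $x'$ separates $x$ from $C$ on a non-null event $A$, then $\ip{x}{x'}>0$ on $A$ because $0\in C$. Hence $y'=\one_Ax'/\ip{x}{x'}$ belongs to $C^\circ$ and $\ip{x}{y'}=1$ on $A$, so $x\notin C^{\circ\circ}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} and of Theorem \ref{short}, item 1]
If a sequence or a long sequence surrounds $x$, then its range $B$ satisfies $x\in\eco B$, by Theorem \ref{hull}. Conversely, let $x\in\eco B$ and put
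\[
C=\{\xi\in E\mid\pi(\xi)\le\pi(\eta)\text{ for some }\eta\in B^{cc}\}\supseteq B.
\]
By (REG), $C$ satisfies (CSet) and $\sup_C\pi=\sup_B\pi$. Moreover, if $\pi(\xi)<\pi(x)$ on an event $A$ for all $\xi\in B$, the same holds for all $\xi\in C$. In case (c) of Theorem \ref{short}, $C$ is invariant under conditional expectations. By Theorem \ref{hull}, $x$ is surrounded by a long sequence in $C$ in setting (L), and by a sequence in $C$ in cases (a)--(c).

So items 1 and 2 of Proposition \ref{general} remain true when $B$ is restricted to the ranges of such families. This gives the formula for $\pi^\sharp$ and the criterion for attainment. Since $\pi^\sharp\le\pi$, the characterization of (\ref{rep}) follows from the formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{short}, item 2]
For a small $\HH$, the set of $\F$-measurable $h$ with $|h|\le1$ and $\EE[h|\HH]=0$ satisfies (CSet). Hence there is a largest event $D(\HH)$ of the form $\{\EE[h^2|\G]>0\}$ with $h$ in this set. It is non-null, as we see by taking $h=\one_F-\EE[\one_F|\HH]$ with $F\in\F\setminus\HH$. It decreases as $\HH$ grows. A countable join of small sigma algebras is small, so some small $\HH_0$ minimizes $\PP(D(\HH))$. With $A=D(\HH_0)$, we have $D(\HH)=A$ for all small $\HH\supseteq\HH_0$.

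We can therefore choose recursively $h_\alpha$, $\alpha<\omega_1$, such that
\[
|h_\alpha|\le1,\qquad\EE[h_\alpha|\HH_0\vee\sigma(h_\beta:\beta<\alpha)]=0,\qquad\{\EE[h_\alpha^2|\G]>0\}=A.
\]
Put $z_\alpha=1+h_\alpha\ge0$ and define
\[
G(u)=\Big\{\sup_\alpha\ip{u}{z_\alpha}\le0\Big\}\cap\Big\{\inf_\alpha\ip{u}{z_\alpha}<0\Big\},\qquad\pi(u)=1-\one_{G(u)}.
\]
This map is regular and increasing, and $\pi(0)=1$. We have $\ip{-h_\beta}{z_\alpha}=0$ for $\alpha\ne\beta$, and $\ip{-h_\beta}{z_\beta}<0$ on $A$. Thus $\pi(-h_\beta)=0$ on $A$. By Example \ref{ex}(c) the long sequence $(-h_\beta)$ surrounds $0$, so $\pi^\sharp(0)\le0$ on $A$ and (\ref{rep}) fails at $0$.

To prove (TF), let $(\xi_n)$ surround $x$ and put $G=\bigcap_nG(\xi_n)$. Fix $\alpha$. On $G\cap\{\ip{x}{z_\alpha}\ge0\}$ we have $\ip{\xi_n-x}{z_\alpha}\le0$ for all $n$, so (\ref{sign}) yields
\[
0\le\ip{x}{z_\alpha}\le\ip{\xi_0}{z_\alpha}\le0
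\]
on this event. Consequently $\ip{x}{z_\alpha}\le0$ on $G$, and $\ip{x}{z_\alpha}<0$ on $G\cap\{\ip{\xi_0}{z_\alpha}<0\}$. The essential union over $\alpha$ of the last events is $G$. Hence $G\subseteq G(x)$, which is (TF). Finally, (QCO) follows from Remark \ref{onestep}.
\end{proof}

\paragraph{Scenario-wise maps.}

In the rest of this section $E=L^0(X)$. We fix a version of each random element that occurs, and unions of null sets are set-theoretic.

\begin{lemma}\label{fibre}
Let $\kappa=\aleph_0$ if $X$ is separable, and let $\kappa=\aleph_1$ if $X$ is nonseparable with property (C). If $C$ satisfies (CSet) and $x\in\eco C$, then there is $B\subseteq C$ with $|B|\le\kappa$ such that, for all $\omega$ outside a union of $\kappa$ null sets, $x(\omega)$ lies in the evenly convex hull in $X$ of $B(\omega)=\{\xi(\omega)\mid\xi\in B\}$.
\end{lemma}

\begin{proof}
We may assume $x=0$. If $X$ is separable, then $E$ is conditionally separable, and by Theorem \ref{hull} a sequence $(\xi_n)$ in $C$ surrounds $0$. Let $B$ be its range. Passing to an almost surely convergent subsequence, we see that $-\xi_0(\omega)$ lies in the closed convex cone generated by $B(\omega)$ for almost all $\omega$. For such $\omega$, no functional is strictly negative on $B(\omega)$.

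Now let $X$ have property (C), and apply Lemma \ref{distance} to $T=\cone C$. For $u\in E$, fix $\ell_u$, a minimizing sequence $(k_{u,n})$ for $d_T(u)$, and a countable $C_u\subseteq C$ with $k_{u,n}\in\cone C_u$ for all $n$. By Lemma \ref{annihilate}, choose recursively $\xi_\alpha\in C$, $\alpha<\omega_1$, such that $\ell_u(\xi_\alpha)=0$ for all $u$ in the rational span $M_\alpha$ of $\{\xi_\beta\mid\beta<\alpha\}$. Put
\[
M=\bigcup_\alpha M_\alpha,\qquad B=\{\xi_\alpha\mid\alpha<\omega_1\}\cup\bigcup_{u\in M}C_u .
\]
Both sets have cardinality at most $\aleph_1$. So for $\omega$ outside a union of $\aleph_1$ null sets the following hold:
\begin{itemize}
\item the maps $v\mapsto v(\omega)$ and $v\mapsto\ell_u(v)(\omega)$, $u\in M$, are $\mathbb Q$-linear on $M$, and $|\ell_u(v)(\omega)|\le\|v(\omega)\|$ for $u,v\in M$;
\item for $u\in M$, each $k_{u,n}(\omega)$ is a nonnegative combination of elements of $B(\omega)$, and $\ell_u(u)(\omega)=\inf_n\|u(\omega)-k_{u,n}(\omega)\|$;
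\item $\ell_u(\xi_\alpha)(\omega)=0$ whenever $u\in M_\alpha$.
\end{itemize}
Fix such an $\omega$, and let $Z$ be the closure of $\{v(\omega)\mid v\in M\}$, a closed subspace of $X$. By the first property, for $u\in M$ the rule $v(\omega)\mapsto\ell_u(v)(\omega)$ is well defined and extends to a functional $s_u\in Z^*$ of norm at most $1$.

Suppose that $\varphi\in X^*$ has norm $1$ and is strictly negative on $B(\omega)$. Then $\varphi(k_{u,n}(\omega))\le0$, so the second property gives
\begin{equation}\label{dominate}
\varphi(u(\omega))\le s_u(u(\omega))\qquad\text{for all }u\in M.
\end{equation}
The closed convex sets
\[
Z_\alpha=\{y\in Z\mid\varphi(y)=1,\ s_u(y)=0\ \forall u\in M_\alpha\},\qquad\alpha<\omega_1,
\]
decrease, and $Z_\alpha$ contains $\xi_\alpha(\omega)/\varphi(\xi_\alpha(\omega))$. By property (C) they have a common point $y$. Choose $u\in M$ with $\|u(\omega)-y\|<\frac12$. Then $s_u(u(\omega))<\frac12<\varphi(u(\omega))$, contrary to (\ref{dominate}).
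\end{proof}

\begin{proof}[Proof of Theorem \ref{pointwise}]
1. Let $\kappa$ be as in Lemma \ref{fibre}. Under either hypothesis, an event covered by $\kappa$ null sets is null. Let $x\in\eco C$ and $Y=\sup_C\pi$, and take $B\subseteq C^{cc}$ from that lemma. Outside $\kappa$ null sets, $B(\omega)$ is contained in the evenly convex set $\{f(\omega,\cdot)\le Y(\omega)\}$, and so
\[
\pi(x)(\omega)=f(\omega,x(\omega))\le Y(\omega).
\]
Thus the event $\{\pi(x)>Y\}$ is null, and item 1 of Proposition \ref{general} gives $\pi=\pi^\sharp$.

Suppose now that the strict level sets are evenly convex, and that $\pi(\xi)<\pi(x)$ on $A$ for all $\xi\in C$. For $\omega\in A$ outside $\kappa$ null sets, the same argument puts $x(\omega)$ in the set $\{f(\omega,\cdot)<f(\omega,x(\omega))\}$, which is impossible. So $A$ is null, and item 2 of Proposition \ref{general} gives attainment.

\medskip
2. By the Amir--Lindenstrauss theorem \cite{AL} (see \cite[Chapter 13]{FHHMZ}), a WCG space has a Markushevich basis such that each functional vanishes on all but countably many of its vectors. As $X$ is nonseparable, we can extract a biorthogonal system $(e_\alpha,e_\alpha^*)_{\alpha<\omega_1}$ from it. Let $X_\alpha$ be the closed span of $\{e_\beta\mid\beta<\alpha\}$, and put
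\[
Q_\alpha=\{u\in X_\alpha\mid e_\beta^*(u)\ge0\text{ for all }\beta<\alpha,\ \ e_\beta^*(u)>0\text{ for some }\beta<\alpha\}.
\]
This is the intersection of a closed convex set with the open half space $\{\sum_{\beta<\alpha}c_\beta e_\beta^*>0\}$, where the $c_\beta>0$ make the series converge absolutely. So $Q_\alpha$ is evenly convex and Borel. Also $Q_\alpha\cap X_\gamma=Q_\gamma$ for $\gamma\le\alpha$.

Let a non-null event $A$ be covered by null sets $N_\alpha$, $\alpha<\omega_1$, which we may take increasing. For $\omega\in A$, let $a(\omega)$ be the least $\alpha$ with $\omega\in N_\alpha$. Set $f(\omega,u)=1$ if $\omega\in A$ and $u\notin Q_{a(\omega)}$, and $f(\omega,u)=0$ otherwise. Each $f(\omega,\cdot)$ is evenly quasi-convex.

Given $x\in E$, take a version with separable range. The part of this range lying in $\bigcup_\alpha X_\alpha$ is separable, hence contained in some $X_\gamma$. For $\omega\in A\setminus N_\gamma$ we have $a(\omega)>\gamma$, so $x(\omega)\in Q_{a(\omega)}$ if and only if $x(\omega)\in Q_\gamma$. Thus $f(\cdot,x(\cdot))$ agrees almost surely with a random variable $\pi(x)$, and $\pi$ is (SEQ). We have $\pi(0)=\one_A$ and $\pi(e_\alpha)=0$ for all $\alpha$.

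Suppose that $\ell\in E^*$, with $|\ell(\cdot)|\le\Lambda\|\cdot\|$, separates $0$ from $\{e_\alpha\mid\alpha<\omega_1\}$ on a non-null event $A'$. Then $u\mapsto\EE[\one_{A'}\ell(u)/(1+\Lambda)]$ is an element of $X^*$ that is negative at every $e_\alpha$, which is impossible. Hence $0\in\eco\{e_\alpha\mid\alpha<\omega_1\}$, and $\pi^\sharp(0)\le0$ by Proposition \ref{general}. So (\ref{rep}) fails at $0$.

\medskip
3. Sufficiency follows from item 1, after changing $f$ on a null set of scenarios. For necessity, let $\Gamma$ be the set of $(\omega,u,(u_n)_{n\ge0})\in\Omega\times X\times X^{\mathbb N}$ such that
\[
f(\omega,u)>\sup_nf(\omega,u_n)\qquad\text{and}\qquad\inf_{(c_n)}\Big\|u-u_0-\sum_nc_n(u_n-u)\Big\|=0,
\]
where $(c_n)$ runs over the finitely supported sequences of nonnegative rationals. The set $\Gamma$ is product measurable. By case 1(b) of Theorem \ref{short} and Proposition \ref{general}, applied with the trivial sigma algebra, its projection $A$ on $\Omega$ is the set of $\omega$ for which $f(\omega,\cdot)$ is not evenly quasi-convex.

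A measurable subset of the product of a complete probability space and a Polish space has a measurable projection, and admits a measurable selection over it \cite[Chapter III]{CV}. Extend such a selection by $0$ outside $A$. We obtain $x\in E$ and a sequence $(\xi_n)$ surrounding $x$ with $\pi(x)>\sup_n\pi(\xi_n)$ on $A$. Since (\ref{rep}) implies (TF), $A$ is null.
\end{proof}

\section{Appendix}

The following facts are standard in substance (compare \cite{FKV,Guo}). We prove them in the form used above.

\begin{lemma}\label{distance}
In (N), let $T$ be a cone and put $d_T(u)=\inf_{k\in T}\|u-k\|$.
\begin{enumerate}
\item[(i)] $|d_T(u)-d_T(v)|\le\|u-v\|$, and there are $k_n\in T$ with $\|u-k_n\|\downarrow d_T(u)$.
\item[(ii)] For each $u\in E$ there is $\ell_u\in E^*$ with $\ell_u\le d_T$ and $\ell_u(u)=d_T(u)$. In particular, $\ell_u\le0$ on $T$ and $|\ell_u(\cdot)|\le\|\cdot\|$.
\item[(iii)] If $\inf_{m\in M}\|v-m\|=0$ and $\ell_m(v)\le0$ for all $m\in M$, then $d_T(v)=0$.
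\end{enumerate}
\end{lemma}

\begin{proof}
(i) The inequality is clear. The family $\{\|u-k\|\mid k\in T\}$ is directed downward, because $T$ is closed under finite concatenations.

(ii) The map $d_T$ is nonnegative and sublinear over $\mathbb R$, and $L^0$ is a Dedekind complete vector lattice. By the Hahn--Banach--Kantorovich theorem \cite{AB}, the map $tu\mapsto t\,d_T(u)$ on $\mathbb Ru$ extends to an $\mathbb R$-linear map $\ell\le d_T$ on $E$. Then $|\ell(v)|\le\|v\|$. So $\ell(\one_Av)$ vanishes on $A^c$ and $\ell(\one_{A^c}v)$ vanishes on $A$, which gives $\ell(\one_Av)=\one_A\ell(v)$. Hence $\ell(\Lambda v)=\Lambda\ell(v)$ for countably valued $\Lambda$, and by uniform approximation for all $\Lambda\in L^0$.

(iii) For $m\in M$ we have $d_T(v)\le\ell_m(m)+\|v-m\|\le\ell_m(v)+2\|v-m\|\le2\|v-m\|$.
\end{proof}

\begin{lemma}\label{fatou}
In (L), let $D\subseteq E$.
\begin{enumerate}
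\item[(i)] A Fatou closed set is closed for convergence in probability of the $L^0$-norm. For $p<\infty$ the converse holds.
\item[(ii)] $\K(D)$ is the union of the cones $\K(B)$ over the countable sets $B\subseteq D$, and its elements are $\G\vee\sigma(D)$-measurable.
\item[(iii)] $\K(D)=\{u\in E\mid\ip{u}{z}\le0\ \forall z\in D^-\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\|u_n-u\|_p\to0$ in probability, then $\sum_n\|u_n-u\|_p<\infty$ along a subsequence. By the conditional Minkowski inequality, $\sum_n|u_n-u|\in E$ along this subsequence, which therefore converges almost surely and is dominated in $E$. The converse follows from conditional dominated convergence.

(ii) The stated union and $L^p_{\G}(\G\vee\sigma(D))$ are both Fatou closed cones containing $D$.

(iii) The inclusion $\subseteq$ is (\ref{sign}). Let $u\notin T:=\K(D)$. If $p<\infty$, then $d_T(u)\ne0$ by (i), and $\ell_u$ is an element of $D^-$ for which $\ell_u(u)\le0$ fails.

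Let $p=\infty$. A convex subset of $L^\infty(\F)$ that is closed under bounded almost sure convergence is $\sigma(L^\infty,L^1)$-closed, by the Krein--\v{S}mulian theorem \cite[Appendix A]{FS}. This applies to the convex cone $T\cap L^\infty(\F)$, which does not contain $v=u/(1+\|u\|_\infty)$. So there is $z\in L^1(\F)$ with $\EE[kz]\le0<\EE[vz]$ for all $k\in T\cap L^\infty(\F)$. Testing with $\one_Ak/(1+\|k\|_\infty)$, for $k\in D$ and $A\in\G$, shows that $z\in D^-$. On the other hand, $\ip{u}{z}>0$ with positive probability.
\end{proof}

\begin{lemma}\label{dense}
Let $1\le r<\infty$, let $\mathcal A\subseteq\F$ be a countable algebra and let $\HH=\G\vee\sigma(\mathcal A)$. The set $M$ of $\mathcal A$-simple functions with rational values is dense in $L^r_{\G}(\HH)$.
\end{lemma}

\begin{proof}
Put $\delta(u)=\inf_{m\in M}\|u-m\|_r$. The finite concatenations $s$ of elements of $M$ are the rational simple functions over the algebra generated by $\G\cup\mathcal A$, so they are dense in the Banach space $L^r(\HH)$. For each of them $\delta(u)\le\|u-s\|_r$, whence $\EE[\delta(u)^r]\le\EE[|u-s|^r]$. Thus $\delta=0$ on $L^r(\HH)$. For $u\in L^r_{\G}(\HH)$ and $A_n=\{\|u\|_r\le n\}$, we get $\delta(u)=\delta(\one_{A_n}u)=0$ on $A_n$, and these events cover $\Omega$.
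\end{proof}

\end{document}
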